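# Model selection in Optimal Transport needs an inner loop: tight sequential complexity for black-box Brenier potentials in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Vacher and Vialard proposed comparing candidate Optimal Transport (OT) maps on unpaired test samples through their semi-dual objective. This requires solving one convex problem per target point, and much work has gone into shortening, amortizing or avoiding this inner loop. We determine how much of it any method needs when the potentials are accessed as black boxes.

Normalize the potentials to be 1-smooth and the data to be bounded, and let $\kappa\in[2,\infty]$ be the condition number. For small $\varepsilon$, selection up to a squared error $\varepsilon^2$ with a dimension-free budget takes
$$\Theta\Big(\sqrt\kappa\,\log\Big(1+\frac1{\varepsilon\sqrt\kappa}\Big)\Big)$$
successive rounds of queries, which is $\Theta(1/\varepsilon)$ without strong convexity. With a small constant fraction of these rounds, every procedure needs, in the worst case, a number of samples or queries that is exponential in the dimension. This holds for two candidates of which one is exact, for smooth densities, and with access to derivatives of all orders.

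A multilevel version of the semi-dual attains the bound. For two candidates it uses an optimal $O(\varepsilon^{-4})$ samples and only $O(1)$ queries per sample on average. The lower bound also applies to iterative training methods whose memory is small compared with the dimension.

## 1 Introduction

Many OT solvers return a convex potential $f$ whose gradient should approximate the Brenier map $T_0$ from a source $\mu$ to a target $\nu$. The result depends on an architecture, a regularization parameter or a stopping time, and these have to be chosen from data. The natural measure of quality is
$$e_\mu(f)=\int\|\nabla f-T_0\|^2\,d\mu .$$
It cannot be evaluated on a test set, because the samples of $\mu$ and $\nu$ are not paired.

**The semi-dual and its inner loop.** Vacher and Vialard [21] select the candidate with the smallest empirical value of $\langle f,\mu\rangle+\langle f^*,\nu\rangle$, where $f^*(y)=\sup_x\,x\cdot y-f(x)$. For smooth and strongly convex candidates, the selected error is at most the condition number times the best error, plus a term of order $n^{-1/2}$. The price is an iterative computation of $f^*$ at each target point.

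There are many cheaper ways to judge a map. One can compare the pushed source sample with the target sample, check cycle consistency against a learned inverse, or stop the inner loop after a few steps. We ask whether any such shortcut can keep a dimension-free guarantee.

**Related works.** Statistical guarantees for the semi-dual are given in [13, 9, 21] and surveyed in [3]. They treat the conjugate as available. In practice it is computed by an inner solver [19], replaced by a second network [15, 14], or predicted and then refined [1]; see [18] for recent work. Other methods avoid conjugates by penalizing a discrepancy between distributions [20]. Divol, Niles-Weed and Pooladian [9] give a cryptographic hardness result for estimation over a large class of potentials. That difficulty is absent when there are only two candidates. If the candidates can only be used to simulate data, selection becomes likelihood-free hypothesis testing [10]. We know of no earlier lower bound for selection with adaptive access to the potentials.

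Our construction borrows from lower bounds for convex minimization. The geometric chain is Nesterov's [17]. Hiding a chain in random directions and flattening it near the origin follows [16, 22]; see also [8]. These bounds do not apply directly to selection. A selection procedure only has to output one bit about a distribution, and every source point $x$ gives it a solved conjugation problem at $y=\nabla f(x)$. The upper bound combines acceleration [5] with multilevel Monte Carlo [12], which was applied to inner optimization problems in [2].

**Our contributions.** Put
$$r_\kappa(\varepsilon)=\sqrt\kappa\,\log\Big(1+\frac1{\varepsilon\sqrt\kappa}\Big),\qquad r_\infty(\varepsilon)=\frac1\varepsilon .$$
This is the order of the number of accelerated gradient steps that compute one conjugate to accuracy $\varepsilon^2$.

Our main result, Theorem 2, shows that every black-box selection procedure needs this many sequential rounds, for $\kappa\ge2$ and small $\varepsilon$. With at most $c\,r_\kappa(\varepsilon)$ rounds, it is barely better than a coin flip on some instance, unless it uses more than $\varepsilon\exp(c\varepsilon^6d)$ samples or queries. The procedure is arbitrary and may use unlimited computation.

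Theorem 1 matches this bound, and shows that the full inner loop has to be run on only a small fraction of the test points. Sections 4 and 5 treat self-concordant potentials and memory-limited training.

**Assumptions and notations.** We write $B_R$ for the closed centered ball of radius $R$ in $\mathbb R^d$. The measures $\mu$ and $\nu$ are supported in $B_1$ and $B_2$, and $\nu=(T_0)_\#\mu$ with $T_0$ the gradient of a convex function.

For $\kappa\in[1,\infty]$, the class $\mathcal F_\kappa$ consists of the $(1/\kappa)$-strongly convex functions on $\mathbb R^d$ with 1-Lipschitz gradient and $\|\nabla f(0)\|\le1$. For $\kappa=\infty$, strong convexity means convexity, and we use the convention $\infty\cdot0=0$. Rescaling to $M$-smooth potentials and a source in $B_R$ replaces $\varepsilon$ by $\varepsilon/(MR)$. The letters $c,C,\varepsilon_0$ denote positive absolute constants, which may change from line to line.

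## 2 The semi-dual with black-box potentials

A *query* to a candidate at a point $x\in\mathbb R^d$ returns its value and all its existing derivatives at $x$.

**Definition 1.** An *$(n,r)$-procedure* is a randomized algorithm with unlimited time and memory. It receives independent samples of size $n$ from $\mu$ and $\nu$, and makes at most $n$ queries, in two stages.

1. It first sees only the source sample and may make queries with unlimited adaptivity.
2. It then sees the target sample and makes $r$ rounds of queries. The queries of a round may depend on everything seen before that round.

It finally outputs the index of a candidate.

Any comparison of $(\nabla f_i)_\#\hat\mu$ with $\hat\nu$ has $r=0$. This includes kernel discrepancies, sliced distances, Sinkhorn divergences and trained classifiers. An inverse network can be trained on simulated pairs $(x,\nabla f_i(x))$ during the first stage. Checking its cycle consistency on the target sample then has $r=1$, and refining its predictions by $k$ gradient or Newton steps has $r=k+1$.

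We restrict the supremum in the conjugate to a ball, which keeps it finite when $\kappa=\infty$:
$$f^\circ(y)=\max_{x\in B_5}\,x\cdot y-f(x),\qquad J(f)=\langle f,\mu\rangle+\langle f^\circ,\nu\rangle,\qquad J_0=\int x\cdot T_0(x)\,d\mu(x).$$
The usual stability estimate [13, 15, 21] still holds.

**Lemma 1.** For $f\in\mathcal F_\kappa$,
$$\tfrac12\,e_\mu(f)\le J(f)-J_0\le\tfrac\kappa2\,e_\mu(f).$$

Proofs not given in the text are in the Appendix.

## 3 The complexity of potential selection

**A multilevel criterion.** Fix $\varepsilon\in(0,1]$, and let $m$ be the smallest integer with $4^{-m}\le\varepsilon^2/8$. For $0\le\ell\le m$, restarted accelerated gradient steps give a deterministic approximation $g_\ell$ with
$$f^\circ-4^{-\ell}\le g_\ell\le f^\circ .$$
Given test samples $(X_k)_{k\le n}$ and $(Y_k)_{k\le n}$, put $n_\ell=\lceil8^{-\ell}n\rceil$ and
$$\hat J(f)=\frac1n\sum_{k=1}^n\big(f(X_k)+g_0(Y_k)\big)+\sum_{\ell=1}^m\frac1{n_\ell}\sum_{k=1}^{n_\ell}(g_\ell-g_{\ell-1})(Y_k).$$

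**Theorem 1.** Let $f_1,\dots,f_p\in\mathcal F_\kappa$, $\alpha\in(0,1/2)$ and $n\ge C\varepsilon^{-4}\log(p/\alpha)$. Let $\hat\imath$ minimize $\hat J(f_i)$. With probability at least $1-\alpha$,
$$e_\mu(f_{\hat\imath})\le\kappa\min_ie_\mu(f_i)+\varepsilon^2. \tag{1}$$
Computing $\hat\imath$ uses only values and gradients. It takes at most $Cn$ queries per candidate and at most $C\,r_\kappa(\varepsilon)$ rounds.

Running every conjugation to full accuracy would take of order $n\,r_\kappa(\varepsilon)$ queries per candidate. The multilevel criterion removes the factor $r_\kappa(\varepsilon)$ from the total work. The next theorem shows that no method removes it from the number of rounds.

**Theorem 2.** Let $\kappa\in[2,\infty]$, $0<\varepsilon\le\varepsilon_0$ and $n\ge1$. Assume that
$$r\le c\,r_\kappa(\varepsilon),\qquad d\ge C\varepsilon^{-6}\log(n/\varepsilon).$$
For every $(n,r)$-procedure there exist $C^\infty$ potentials $f_+,f_-\in\mathcal F_\kappa$, measures $\mu,\nu$ with $C^\infty$ densities, and a sign $b$, such that
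$$e_\mu(f_b)=0,\qquad e_\mu(f_{-b})\ge4\varepsilon^2,$$
and the procedure selects $f_b$ with probability less than $0.53$. This remains true if queries also return the density of $\mu$.

Since one candidate is exact, the theorem rules out (1) with any leading constant in place of $\kappa$. It applies in particular to the shortcuts listed after Definition 1.

The sample size in Theorem 1 is also of optimal order for two candidates.

**Proposition 1.** Let $\kappa\in[2,\infty]$, $d\ge1$ and $\varepsilon\le\varepsilon_0$. There are two potentials in $\mathcal F_\kappa$ for which any procedure ensuring (1) with probability $2/3$ needs $n\ge c\varepsilon^{-4}$ target samples. This holds even if it knows both potentials and $\mu$.

For two candidates and dimension-free budgets, the multilevel semi-dual is therefore optimal up to constants in three resources at once: samples, samples plus queries, and rounds.

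**Idea of the lower bound.** The source is a mixture of so many small clusters that the two test samples are unlikely to share one. Cluster $j$ has a random sign $\sigma_j$ and a random orthonormal frame $a_{j,1},\dots,a_{j,K}$. The terms of the potential are balanced so that a target point from this cluster reveals only $a_{j,1}$ and the product $b\sigma_j$. To learn $b$, the procedure must learn $\sigma_j$. This sign is stored at the end of a chain, and each round uncovers one more link.

A chain of length $K\asymp\sqrt\kappa$ can conceal a gradient of size $1/\kappa$. Using that gradient directly as the difference between the candidates would give only $\varepsilon^{-1/2}$ rounds without strong convexity. We use it instead to cancel the trace of $\sigma_j$ in a nearly degenerate two-dimensional transport, where the candidates differ by $1/\sqrt\kappa$. This is an instance of the square-root sensitivity of OT maps to their target [11], and it gives the sharp exponent.

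## 4 Self-concordant potentials

Vacher and Vialard observe that Sinkhorn potentials are $(2,M_f)$-self-concordant, meaning that
$$|\nabla^3f(x)[u,u,v]|\le M_f\,\nabla^2f(x)[u,u]\,\|v\|\qquad\text{for all }x,u,v.$$
They exploit this with a Newton scheme. Theorem 2 already allows Hessian queries, and its potentials have a controlled self-concordance constant.

**Proposition 2.** The potentials in Theorem 2 can be chosen $(2,M_f)$-self-concordant with $M_f=C\varepsilon^{-3/2}\log^2(1/\varepsilon)$.

Take $\kappa=\infty$. For large $M_f$, high dimension and the corresponding accuracy $\varepsilon$, selection among smooth $(2,M_f)$-self-concordant potentials then needs at least
$$c\,M_f^{2/3}\big/\log^{4/3}M_f$$
rounds, whatever derivatives are used. The exponent $2/3$ is the one attained for minimizing such functions by Carmon et al. [7]. The bound concerns the whole self-concordant class; our examples are not log-sum-exp functions.

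## 5 Parameter tuning by iterative methods

Training methods take many sequential steps, so one might hope to replace a long inner loop by more outer iterations. This fails when little information passes from one step to the next, even for a model with one real parameter:
$$f_t=\tfrac{1+t}2f_++\tfrac{1-t}2f_-,\qquad t\in[-1,1].$$

Consider a randomized method with $T$ steps, started from a fixed state. Each step may read both samples of size $n$, makes at most $n$ queries in $r$ rounds, and passes a state of $B$ bits to the next step. The last state determines $\hat t$. An example is finite-precision stochastic gradient descent on $t$, for any minibatch loss whose derivative is computed in $r$ rounds.

**Corollary 1.** Let $\kappa\in[2,\infty]$, $\varepsilon\le\varepsilon_0$, $r\le c\,r_\kappa(\varepsilon)$ and $d\ge C\varepsilon^{-6}\big(B+\log(nT/\varepsilon)\big)$. For every such method there is an instance with $f_\pm\in\mathcal F_\kappa$, one of them exact, on which $e_\mu(f_{\hat t})\ge\varepsilon^2$ with probability at least $0.47$.

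*Proof.* Run each of the $T$ steps from each of the $2^B$ states, all in parallel, and then follow the resulting table from the initial state. This reproduces the law of $\hat t$ with an $(nT2^B,r)$-procedure. Apply Theorem 2 to the rule that outputs the sign of $\hat t$. When this sign is wrong, $|\hat t-b|\ge1$, and so $e_\mu(f_{\hat t})=\frac14(\hat t-b)^2e_\mu(f_{-b})\ge\varepsilon^2$. ∎

The corollary does not cover warm starts that store inner iterates. Such methods carry out the inner loop across the outer steps.

## 6 Conclusion

For black-box Brenier potentials in high dimension, selection from unpaired samples needs as many sequential rounds as computing a conjugate to accuracy $\varepsilon^2$ by accelerated gradient steps. The inner loop of the semi-dual is thus required by the selection problem itself, although its average cost per test point can be made constant.

The lower bound is a worst-case statement, and its source is a mixture whose number of components grows with the budget. It does not cover algorithms that inspect the weights of a network, and we have not optimized the dependence of $d$ on $\varepsilon$. The sharp number of rounds for a Gaussian or log-concave source remains open.

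## Appendix: Additional proofs

We use two published facts.

**(F1)** [5, Theorem 4.4] Let $F$ be convex and 1-smooth, with minimizer $x_*$ on a closed convex set. After $k\ge1$ steps from $x_0$, the accelerated projected gradient method returns a feasible $x_k$ with $F(x_k)-F(x_*)\le2\|x_0-x_*\|^2/(k+1)^2$. Each step uses one gradient.

**(F2)** [4, Lemma 2.2] If $a$ is uniform on the unit sphere of a $D$-dimensional subspace and $\|x\|\le1$, then $\mathbb P(|a\cdot x|\ge s)\le2e^{-Ds^2/2}$ for $0<s<1$.

By concavity of $\log(1+\cdot)$, the quantity $r_\kappa(\varepsilon)$ is nondecreasing in $\kappa$, and
$$\log(1+1/\varepsilon)\le r_\kappa(\varepsilon)\le1/\varepsilon,\qquad r_\kappa(\varepsilon/s)\le s\,r_\kappa(\varepsilon)\quad(s\ge1). \tag{2}$$

### Proof of Lemma 1

Let $x\in B_1$, $y\in B_2$ and $w=y-\nabla f(x)$. Then $\|w\|\le4$, so $x+w\in B_5$. Smoothness gives
$$f^\circ(y)\ge y\cdot(x+w)-f(x+w)\ge x\cdot y-f(x)+\tfrac12\|w\|^2 .$$
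Strong convexity gives
$$f^\circ(y)\le x\cdot y-f(x)+\sup_v\Big(w\cdot v-\frac{\|v\|^2}{2\kappa}\Big)=x\cdot y-f(x)+\tfrac\kappa2\|w\|^2 .$$
Take $y=T_0(x)$ and integrate. ∎

### Proof of Theorem 1

*Cost of one conjugate.* Apply (F1) to $F(x)=f(x)-x\cdot y$ on $B_5$, starting from $0$. Accuracy $\tau\le1$ is reached after $\lceil\sqrt{50/\tau}\rceil$ steps. If $\tau\ge1/\kappa$, this is at most $C\,r_\kappa(\sqrt\tau)$.

If $\tau<1/\kappa$, first reach accuracy $1/\kappa$ in this way. Every feasible $x$ satisfies $\|x-x_*\|^2\le2\kappa(F(x)-F(x_*))$, so each restart with $\lceil\sqrt{8\kappa}\rceil$ steps halves the error. The total number of steps is at most $C\sqrt\kappa\,(1+\log\frac1{\kappa\tau})\le C\,r_\kappa(\sqrt\tau)$.

Hence $g_\ell(y)$ costs at most $C\,r_\kappa(2^{-\ell})\le C2^\ell$ successive queries. All these computations run in parallel, and $2^m\le6/\varepsilon$. By (2), there are at most $C\,r_\kappa(\varepsilon)$ rounds. The number of queries per candidate is at most
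$$n+C\sum_{\ell=0}^m(8^{-\ell}n+1)2^\ell\le Cn .$$

*Accuracy.* The bias of $\hat J(f)$ is at most $4^{-m}\le\varepsilon^2/8$. Adding a constant to $f$ does not change $\hat J(f)$, so assume $f(0)=0$. Then $f(X_k)+g_0(Y_k)$ is bounded by $C$, and $|g_\ell-g_{\ell-1}|\le4^{1-\ell}$.

By Hoeffding's lemma, the centered average at level $\ell$ is sub-Gaussian with parameter at most $C4^{-\ell}n_\ell^{-1/2}\le C2^{-\ell/2}n^{-1/2}$. By Hölder's inequality, these parameters are subadditive without any independence assumption. So $\hat J(f)-\mathbb E\hat J(f)$ is sub-Gaussian with parameter $Cn^{-1/2}$.

A union bound gives $\max_i|\hat J(f_i)-J(f_i)|\le\varepsilon^2/4$ with probability at least $1-\alpha$. On this event, Lemma 1 gives, for every $i$,
$$e_\mu(f_{\hat\imath})\le2(J(f_{\hat\imath})-J_0)\le2(J(f_i)-J_0)+\varepsilon^2\le\kappa\,e_\mu(f_i)+\varepsilon^2 .\qquad∎$$

### Proof of Theorem 2

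**Step 1: parameters.** Put
$$L=10^{-3},\qquad\Lambda=12L,\qquad c_1=\frac L{192+48L}.$$
Fix $A\ge1$ such that $\log(c_1u/2)\ge\frac12\log(1+u)$ for all $u\ge A$.

We may assume that $\gamma:=1/\kappa$ lies in $[A^2\varepsilon^2,1/2]$. Indeed, if $\gamma<A^2\varepsilon^2$, replace $\kappa$ by $\kappa'=(A\varepsilon)^{-2}$, which is at least $2$ for $\varepsilon\le\varepsilon_0$. Then $\mathcal F_{\kappa'}\subset\mathcal F_\kappa$ and $r_{\kappa'}(\varepsilon)=\log(1+A)/(A\varepsilon)\ge c\,r_\kappa(\varepsilon)$.

Define
$$K=\Big\lfloor\frac1{180\sqrt\gamma}\log\frac{c_1\sqrt\gamma}{2\varepsilon}\Big\rfloor .$$
Then $r_\kappa(\varepsilon)/360-1\le K\le1/\varepsilon$. By (2), for $\varepsilon_0$ and $c$ small enough, we have $K\ge2$ and $r\le K-1$.

Let $q\in(0,1)$ solve $(1-q)^2/q=8\gamma/L$. Then $q\ge c$, $1-q\ge c\sqrt\gamma$, and
$$\log(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{8\gamma/L}\le90\sqrt\gamma .$$
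In particular $q^{2K}\ge2\varepsilon/(c_1\sqrt\gamma)$. For $1\le i\le K$, set
$$z_i=\tfrac12\sqrt{1-q}\;q^{i-1},\qquad\theta_i=\frac{(1-q)z_i}8,$$
and set
$$\theta=\theta_K,\qquad\delta=\frac{z_K}{24},\qquad\rho=\frac{q^{2K-1}}{96+24L},\qquad\omega=\frac{\sqrt\gamma\,\rho}4 .$$
The equation for $q$ gives two balance identities:
$$L(\theta_{i-1}-\theta_i)=\gamma z_i\quad(2\le i\le K),\qquad L\theta\delta=\frac{\gamma q^{2K-1}}{96}=\gamma\rho+L\omega\sqrt\gamma . \tag{3}$$
We also have
$$2L\omega=c_1\sqrt\gamma\,q^{2K-1}\ge2\varepsilon,\qquad\theta^2=\frac{(1-q)^3q^{2K-2}}{256}\ge c\gamma\varepsilon\ge c\varepsilon^3, \tag{4}$$
as well as $\sum_iz_i^2\le1/4$ and $\theta\sum_iz_i\le1$.

**Step 2: the potentials.** Let $\psi(s)=\exp(-1/(1-s^2))$ for $|s|<1$, and $\psi(s)=0$ otherwise. Let $\varphi$ vanish on $(-\infty,1]$ and satisfy $\varphi''(s)=\psi(s-2)/\int\psi$. Since $\int\psi>0.44>e^{-1}$, the function $\varphi$ is $C^\infty$ with
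$$0\le\varphi'\le1,\qquad0\le\varphi''\le1,\qquad\varphi(s)=s-2\quad(s\ge3).$$

Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors, and let $N=100n^2$. Independently for each $j\le N$, draw a uniform sign $\sigma_j$ and an independent uniform orthonormal frame $(a_{j,1},\dots,a_{j,K})$ in $\{\mathbf e_1,\mathbf e_2\}^\perp$. Define the convex *units*
$$U_{j,i}(x)=L\theta_i^2\,\varphi\Big(\frac{(a_{j,i}-a_{j,i+1})\cdot x}{\theta_i}\Big)\quad(i<K),$$
$$U_{j,K}(x)=L\theta^2\,\varphi\Big(\frac{a_{j,K}\cdot x-\delta\sigma_jx_2-6\delta}\theta\Big).$$
Only the last unit of a chain depends on its sign. Put $h=\sum_{j,i}U_{j,i}$ and $G(x)=\|x\|^2-h(x)/\Lambda$, and define
$$\Psi(x)=\begin{cases}h(x)+\Lambda\varphi(G(x)),&\|x\|<3,\\ \Lambda(\|x\|^2-2),&\|x\|\ge3.\end{cases}$$
For $b=\pm1$, define
$$V_b(x)=L\omega^2\,\varphi\Big(\frac{|x_1+b\sqrt\gamma\,x_2|}\omega\Big),\qquad f_b(x)=\frac\gamma2\|x\|^2+V_b(x)+\Psi(x).$$

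Let $\mathcal E$ be the event that $|a_{j,i}\cdot a_{j',i'}|\le\eta:=\theta^2/200$ whenever $j\ne j'$. By (F2), (4) and the assumption on $d$,
$$\mathbb P(\mathcal E^c)\le2(NK)^2e^{-(d-2)\eta^2/2}\le0.01 .$$

**Step 3: on $\mathcal E$, both potentials are $C^\infty$ and belong to $\mathcal F_\kappa$.** By Gershgorin's theorem applied to their Gram matrix, any $k$ distinct frame vectors satisfy
$$\sum_a(a\cdot u)^2\le(1+k\eta)\|u\|^2\qquad\text{for all }u. \tag{5}$$

Fix $x\in B_3$. Call a frame vector $a$ *large* at $x$ if $|a\cdot x|\ge\theta/2$. Call a unit *live* at $x$ if it does not vanish on any neighborhood of $x$. Since $\theta_i\ge\theta$ and $|x_2|\le3$,
$$\text{every live unit involves a large vector.} \tag{6}$$
Moreover, if $U_{j,K}$ is live, then $a_{j,K}\cdot x\ge3\delta$.

If $k$ vectors are large, (5) gives $k\theta^2/4\le9(1+k\eta)$, so $k\le44/\theta^2$. The live units therefore involve at most $132/\theta^2$ frame vectors. For this set of vectors, (5) holds with factor $2$. In particular, the number $k'$ of live last units satisfies $9\delta^2k'\le2\cdot9$.

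For a unit, let $w$ be the vector of its linear form, namely $a_{j,i}-a_{j,i+1}$ or $a_{j,K}-\delta\sigma_j\mathbf e_2$. Each frame vector occurs in at most two units, so
$$\sum_{\text{live}}(w\cdot u)^2\le4\cdot2\|u\|^2+2k'\delta^2\|u\|^2\le12\|u\|^2 . \tag{7}$$
The Hessian of a unit is $L\varphi''\,w\otimes w$. Hence $0\preceq\nabla^2h\preceq\Lambda I$ on $B_3$. As $h$ vanishes near $0$, we obtain on $B_3$
$$I\preceq\nabla^2G\preceq2I,\qquad\|\nabla G\|\le6,\qquad\tfrac12\|x\|^2\le G(x)\le\|x\|^2 .$$

It follows that $\Psi=h$ on $B_1$. The two formulas for $\Psi$ agree for $6\le\|x\|^2\le9$, so $\Psi$ is $C^\infty$. On $B_3$,
$$\nabla^2\Psi=(1-\varphi'(G))\nabla^2h+2\Lambda\varphi'(G)I+\Lambda\varphi''(G)\,\nabla G\otimes\nabla G . \tag{8}$$
Thus $0\preceq\nabla^2\Psi\preceq38\Lambda I$ everywhere.

The function $V_b$ is $C^\infty$, because $\varphi$ vanishes near $0$, and $0\preceq\nabla^2V_b\preceq2LI$. Altogether,
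$$\gamma I\preceq\nabla^2f_b\preceq(\gamma+458L)I\preceq I,\qquad\nabla f_b(0)=0 .$$

**Step 4: the measures.** Put
$$\bar x_j=\sum_{i=1}^Kz_ia_{j,i}+\rho\sigma_j\mathbf e_2 .$$
Let $\xi$ have a fixed $C^\infty$ density supported in the centered ball of radius $\min(\theta,\omega)/4$. Let $\mu$ be the law of $\bar x_j+\xi$, where the *label* $j$ is uniform in $\{1,\dots,N\}$ and independent of $\xi$. This measure has a $C^\infty$ density and is supported in the interior of $B_1$.

On $\mathcal E$, we compute $\nabla f_b$ at $x=\bar x_j+\xi$.

- A vector $a$ of another frame satisfies $|a\cdot x|\le\eta\sum_iz_i+\theta/4<\theta/2$. By (6), the units of the other frames vanish near $x$.
- At $\bar x_j$, the argument of $\varphi$ in $U_{j,i}$ equals $8$ for $i<K$. For $i=K$ it equals $(z_K-\delta\rho-6\delta)/\theta\ge z_K/(2\theta)\ge4$. Adding $\xi$ changes these arguments by at most $1/2$, so $\varphi'=1$ in all of them.
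- At $\bar x_j$, we have $x_1+b\sqrt\gamma\,x_2=4\omega b\sigma_j$. Adding $\xi$ changes this by at most $\omega/2$, so $\nabla V_b(x)=L\omega b\sigma_j(\mathbf e_1+b\sqrt\gamma\,\mathbf e_2)$.

Summing these contributions gives
$$\nabla f_b(x)=\gamma x+L\omega\sigma_j(b\,\mathbf e_1+\sqrt\gamma\,\mathbf e_2)+\sum_{i<K}L\theta_i(a_{j,i}-a_{j,i+1})+L\theta(a_{j,K}-\delta\sigma_j\mathbf e_2).$$
By (3), apart from the term $\gamma\xi$, the coefficients of $a_{j,2},\dots,a_{j,K}$ and of $\mathbf e_2$ all cancel. We are left with
$$\nabla f_b(\bar x_j+\xi)=(\gamma z_1+L\theta_1)\,a_{j,1}+L\omega\,b\sigma_j\,\mathbf e_1+\gamma\xi . \tag{9}$$

Let $\nu_b$ be the law of the right-hand side. It has a $C^\infty$ density. On $\mathcal E$, it is supported in $B_1$, and $\nabla f_b$ is the OT map from $\mu$ to $\nu_b$ by Brenier's theorem [6]. For this target, (9) and (4) give
$$e_\mu(f_b)=0,\qquad e_\mu(f_{-b})=(2L\omega)^2\ge4\varepsilon^2 .$$

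**Step 5: an idealized run.** Draw $b$ uniformly, independently of everything else, and take $\nu=\nu_b$. Let $\mathcal S$ and $\mathcal T$ be the sets of labels in the source and target samples. They intersect with probability at most $n^2/N=0.01$. In Steps 5 and 6 we condition on the labels and assume that $\mathcal S\cap\mathcal T=\varnothing$. We do not condition on $\mathcal E$.

Call the first stage of the procedure round $0$. In the *idealized run*, the queries of round $t\in\{0,\dots,r\}$ are answered with the formulas of Step 2, but with $h$ replaced by
$$h^{(t)}=\sum_{j\in\mathcal S}\sum_{i\le K}U_{j,i}+\sum_{j\in\mathcal T}\sum_{i\le t}U_{j,i}.$$
Density queries return the contribution of the clusters in $\mathcal S$ only. If necessary, we extend the procedure arbitrarily to answers that do not come from an admissible instance.

Since $r\le K-1$, no last unit $U_{j,K}$ with $j\in\mathcal T$ is ever used. By (9), the idealized run therefore depends on $b$ and $(\sigma_j)_{j\in\mathcal T}$ only through the products $(b\sigma_j)_{j\in\mathcal T}$. These products and all the other inputs of the run are jointly independent of $b$. Hence the idealized run outputs $b$ with probability exactly $1/2$.

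**Step 6: comparison with the real run.** Call $a_{j,i}$ *exposed in round $t$* if $j\in\mathcal S$, or if $j\in\mathcal T$ and $i\le t$.

In the idealized run, the queries of round $t$ are functions of the vectors exposed in that round and of variables independent of the frames. For $t=0$, only the frames in $\mathcal S$ have been used. For $t\ge1$, the target sample involves only $a_{j,1}$ for $j\in\mathcal T$, and the earlier answers involve only $a_{j,1},\dots,a_{j,t}$ for these labels.

Given the exposed vectors, each other frame vector is uniform on the unit sphere of a subspace of dimension at least $d-2-K$. Let $\mathcal B$ be the event that, at some idealized query in $B_3$, a vector not exposed in that round is large. There are at most $K$ rounds, at most $n$ queries in each, and $NK$ vectors. By (F2), (4) and the assumption on $d$,
$$\mathbb P(\mathcal B)\le2nNK^2\exp\big(-(d-2-K)\theta^2/72\big)\le0.01 .$$

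Suppose that $\mathcal E$ holds and $\mathcal B$ does not. Every unit omitted from $h^{(t)}$ involves only vectors that are not exposed in round $t$. By (6), we have $h=h^{(t)}$ near every idealized query of round $t$ in $B_3$. Outside $B_3$, the potentials do not depend on $h$. So the real and idealized oracles give the same values and derivatives.

The density answers agree too. For $j\notin\mathcal S$, the vector $a_{j,K}$ is never exposed, and $a_{j,K}\cdot x\ge z_K-\theta/4>\theta/2$ on cluster $j$. No query can therefore fall in that cluster.

By induction on the queries, the real and idealized runs coincide.

**Step 7: conclusion.** Removing the conditioning on the labels, we obtain
$$\mathbb P(\mathcal E\text{ holds and the real run outputs }b)\le0.01+0.01+0.5 .$$
Since $\mathbb P(\mathcal E)\ge0.99$, there are frames satisfying $\mathcal E$, signs $(\sigma_j)$ and a value of $b$ for which the success probability is at most $0.52/0.99<0.53$. Steps 3 and 4 show that this instance has all the stated properties. ∎

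### Proof of Proposition 1

First let $d=1$. For $i\in\mathbb Z$, put $x_i=\frac12\operatorname{sign}(i)(1-2^{-|i|/2})$ and $I_i=[x_i,x_{i+1}]$. Let $S$ map each $I_i$ affinely and increasingly onto $I_{i+1}$, and let it be the identity outside $(-\frac12,\frac12)$. This map is continuous, with slopes in $[2^{-1/2},2^{1/2}]$. The potentials defined by $f_1'(x)=x/\sqrt2$ and $f_2'(x)=S(x)/\sqrt2$ therefore belong to $\mathcal F_2\subset\mathcal F_\kappa$.

For $0<s\le1$, let $\mu$ spread mass $\tanh(s/2)e^{-s|i|}$ uniformly on $I_i$. On $I_0$ we have $S(x)-x\ge c$, so $\int|f_1'-f_2'|^2d\mu\ge cs$. Choose $s=C\varepsilon^2$ so that this integral is at least $4\varepsilon^2$. A procedure satisfying (1) must then distinguish the targets $(f_1')_\#\mu$ and $(f_2')_\#\mu$.

Their likelihood ratio lies in $[e^{-s},e^s]$, so their Kullback–Leibler divergence is at most $s(e^s-1)\le2s^2$. By Pinsker's inequality, the average success probability with $n$ samples is at most $(1+s\sqrt n)/2$. Reaching $2/3$ requires $n\ge1/(9s^2)\ge c\varepsilon^{-4}$.

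For $d>1$, take the product of $\mu$ with a fixed law on the ball of radius $1/2$ in the remaining coordinates $x'$, and add $\|x'\|^2/2$ to both potentials. ∎

### Proof of Proposition 2

We keep the notation of the proof of Theorem 2, work on $\mathcal E$, and put $\Gamma=\log^2(1/\varepsilon)$. Recall that $\gamma\ge\varepsilon^2$ after the reduction in Step 1.

Differentiation gives $|\psi'|\le2\psi\log^2\psi$ on $(-1,1)$. Also, $s\log^2s\le C\Gamma(s+\varepsilon^2)$ for $0<s\le1$. Next, $\varphi'$ is nonnegative on $\mathbb R$ with bounded second derivative, so Taylor's formula gives $(\varphi'')^2\le2\|\varphi'''\|_\infty\varphi'$. Hence
$$|\varphi'''|\le C\Gamma(\varphi''+\gamma),\qquad\varphi''\le C\sqrt{\varphi'}\le C\varepsilon^{-1}(\varphi'+\gamma). \tag{10}$$

Let $\|v\|=1$. Applying the first bound to each live unit and using (7), we get on $B_3$
$$|\nabla^3h[u,u,v]|\le\frac{C\Gamma}\theta\big(\nabla^2h[u,u]+\gamma\|u\|^2\big). \tag{11}$$
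The same estimate holds for $V_b$ on $\mathbb R^d$, with $\omega$ in place of $\theta$.

Outside $B_3$, the third derivative of $\Psi$ vanishes. On $B_3$,
$$\begin{aligned}\nabla^3\Psi[u,u,v]={}&(1-\varphi'(G))\,\nabla^3h[u,u,v]\\&+\Lambda\varphi''(G)\big(\nabla^2G[u,u]\,\nabla G\cdot v+2\nabla^2G[u,v]\,\nabla G\cdot u\big)\\&+\Lambda\varphi'''(G)\,(\nabla G\cdot u)^2\,\nabla G\cdot v .\end{aligned}$$
Write $H=\nabla^2f_b[u,u]$. It dominates $\gamma\|u\|^2$, $\nabla^2V_b[u,u]$ and each of the three terms of (8) evaluated at $[u,u]$. Recall also that $\nabla G$ and $\nabla^2G$ are bounded on $B_3$.

By (11), the first line is at most $C\Gamma H/\theta$ in absolute value. By the second bound in (10), the second line is at most $CH/\varepsilon$. By the first bound in (10), the third line is at most $C\Gamma H$.

Finally, (4) gives $\min(\theta,\omega)\ge c\varepsilon^{3/2}$. Therefore $|\nabla^3f_b[u,u,v]|\le C\varepsilon^{-3/2}\,\Gamma H$ on all of $\mathbb R^d$. ∎
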